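\documentclass{article}
\usepackage[round,comma]{natbib}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\oR}{\overline{R}}
\newcommand{\tl}{\tilde{\ell}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}
\newcommand{\linbar}{\textsc{linbar}}
\allowdisplaybreaks

\begin{document}

\title{Minimax Policies for Semi-Bandit Games\\ with Bounded Total Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online linear optimization over a set of binary vectors in $\R^d$
with semi-bandit feedback. When the loss of every action is at most one (the
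$L_2$ assumption), \citet{ABL11} placed the worst-case minimax regret after
$n$ rounds between $\sqrt{dn}$ and $\sqrt{dn\log d}$. We prove the upper bound
$2.36\sqrt{rn}$, where $r\le d$ is the affine dimension of the action set.
This removes the logarithm, and with it all dependence on the number of
coordinates. The forecaster is a mirror descent whose potential is an average
of a barrier over contractions of the action polytope.

More generally, if coordinate losses are at most $1$ and action losses at most
$M$, the worst-case minimax regret has order
$\min\{Mn,\sqrt{M\min(d,Mr)\,n}\}$ for all values of the parameters. We also
give a high-probability bound against adaptive adversaries. Finally, for path
planning under the $L_2$ assumption, we show that the rate
$\min\{n,\sqrt{rn}\}$ is optimal on every acyclic graph.
\end{abstract}

\section{Introduction}

A combinatorial prediction game is specified by a set $\cS\subset\{0,1\}^d$ and
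a horizon $n$. In round $t$ the forecaster draws an action $V_t\in\cS$, while
the adversary, who knows the past but not the current draw, picks
$\ell_t\in[0,1]^d$. The forecaster pays $\ell_t^TV_t$. The feedback is $\ell_t$
in the \emph{full information game}, $(\ell_{i,t}V_{i,t})_{i\le d}$ in the
\emph{semi-bandit game}, and $\ell_t^TV_t$ in the \emph{bandit game}. As in
\citet{ABL11}, performance is measured by
\[
\oR_n=\E\sum_{t=1}^n\ell_t^TV_t-\min_{v\in\cS}\E\sum_{t=1}^n\ell_t^Tv .
\]
We suppose that $|\cS|\ge2$ and that each coordinate is used by some action.
The losses are restricted as follows, for a given $M\in\{1,\dots,d\}$.

\medskip\noindent
{\bf Budget $M$:} $\ell_t^Tv\le M$ for every round $t$ and every $v\in\cS$.

\medskip\noindent
The extreme cases $M=1$ and $M=d$ are the $L_2$ and $L_\infty$ assumptions of
\citet{ABL11}. Those authors asked for the order of
$R_n=\max_{\cS}\inf\sup\oR_n$, the infimum being over forecasters and the
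supremum over adversaries, in each of the six resulting games.

Five of the six answers are known (Table~\ref{tab:six}). The full information
games and the $L_\infty$ semi-bandit game were settled by \citet{DHK08},
\citet{KWK10} and \citet{ABL11}. In the bandit games, the upper bounds of
\citet{BCK12} match the lower bounds of \citet{DHK08} for $L_2$ and of
\citet{Ito19}, who sharpened \citet{CHK17}, for $L_\infty$. For the $L_2$
semi-bandit game, Theorems 16 and 21 of \citet{ABL11} give, for $n\ge d$,
\[
0.05\sqrt{dn}\le R_n\le\sqrt{2e\,dn\log(ed)} .
\]
To our knowledge this gap has remained open. The later bound $O(\sqrt{mdn})$
for actions with $m$ ones \citep{ABL14} does not exploit the $L_2$ assumption.
The logarithmic barrier, used in this game by \citet{WL18}, brings a logarithm
of $n$ into the regret.

\begin{table}[t]
\centering\small
\begin{tabular}{c|c|c|c|c|c|c}
 &\multicolumn{3}{c|}{$L_\infty$}&\multicolumn{3}{c}{$L_2$}\\ \hline
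 &Full&Semi-Bandit&Bandit&Full&Semi-Bandit&Bandit\\ \hline
Lower bound&$d\sqrt n$&$d\sqrt n$&$d^2\sqrt n$&$\sqrt{dn}$&$\sqrt{dn}$&$d\sqrt n$\\
Upper bound&$d\sqrt n$&$d\sqrt n$&$d^2\sqrt n$&$\sqrt{dn}$&$\sqrt{dn\log d}$&$d\sqrt n$\\ \hline
This paper&&&&&$\mathbf{\sqrt{dn}}$&
\end{tabular}
\caption{Order of $R_n$ for large $n$. The first two rows collect earlier work.}
\label{tab:six}
\end{table}

We close the gap with a bound that depends only on the dimension $r$ of the
affine hull of $\cS$. The best earlier bound of this kind that we know is
$O(\sqrt{rn\log|\cS|})$, obtained by running the bandit forecaster of
\citet{BCK12} in the span of $\cS$. It can be as large as $r\sqrt n$.

\begin{example}\label{ex}
Take an acyclic directed graph with $N$ vertices and $d$ edges. In
\emph{path planning} the actions are the paths from a source to a sink. If
every vertex and edge lies on such a path, then $r=d-N+1$. In the
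\emph{directed cut} problem an action is the set of edges leaving a vertex set
$U$ that no edge enters. Its coordinate on the edge $(x,y)$ is
$\mathbf 1_{x\in U}-\mathbf 1_{y\in U}$. Hence $r\le N-1$, although $d$ may be
of order $N^2$.
\end{example}

Let $R_n(d,r,M)$ be the largest minimax regret with budget $M$ among the sets
$\cS\subset\{0,1\}^d$ of dimension at most $r$, and put $\nu=\min(d,Mr)$. Our
main result (Theorems~\ref{th:main} and~\ref{th:lb}) is that for all $d\ge2$,
$1\le r,M\le d$ and $n\ge1$, in the semi-bandit game as well as in the full
information game,
\begin{equation}\label{eq:rate}
\tfrac1{16}\min\big(Mn,\sqrt{M\nu n}\big)\le R_n(d,r,M)
\le\min\big(Mn,\;2.36\sqrt{M\nu n}\big).
\end{equation}
This contains the known semi-bandit rates $d\sqrt n$ and $\sqrt{mdn}$. For the
$L_2$ semi-bandit game, our results give the following picture.
\begin{itemize}
\item The regret is at most $2.36\sqrt{rn}$ on every action set. On the worst
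sets, semi-bandit feedback costs only a constant factor over full information.
\item For path planning this is optimal on each individual acyclic graph
(Theorem~\ref{th:dag}). Up to a constant, the minimax regret depends on the
graph only through $d-N+1$.
\item The regret against the best action in hindsight is
$O(\sqrt{rn\log(2r/\delta)})$ with probability $1-\delta$
(Theorem~\ref{th:hp}). For this stronger notion the logarithm is necessary, by
a result of \citet{BCC26}.
\end{itemize}

\paragraph{Notation.}
We write $K$ for the convex hull of $\cS$, $\Aff(\cS)$ for its affine hull, and
$K_+=K\cap(0,\infty)^d$. The set $K_+$ is convex and dense in $K$. Gradients
and Hessians are taken within $\Aff(\cS)$, and
$D_F(u,w)=F(u)-F(w)-\nabla F(w)^T(u-w)$. We let
$\cC=\{c\in[0,1]^d:\sum_ic_i\le M\}$, so that
$(\ell_{i,t}u_i)_{i\le d}\in\cC$ for every $u\in K$. Expectation given the
first $t-1$ rounds and $\ell_t$ is denoted by $\E_t$.

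\section{Combinatorial learning with averaged barriers}\label{sec:alg}

A barrier is curved enough to control importance-weighted estimates, but it is
unbounded, and this costs a logarithm. In this section we turn any barrier into
a bounded potential that keeps the curvature we need.

\begin{definition}\label{def}
Let $\nu\ge M$. A $\nu$-barrier is a function $H$, twice continuously
differentiable on a neighborhood of $K_+$ in $\Aff(\cS)$, such that
\begin{itemize}
\item[(a)] $H(x)\to\infty$ when $x\in K_+$ and $\min_ix_i\to0$;
\item[(b)] $h^T\nabla^2H(x)h\ge\sum_ic_ih_i^2/x_i^2$ for all $x\in K_+$,
$c\in\cC$ and $h$ parallel to $\Aff(\cS)$;
\item[(c)] $\nabla H(x)^T(u-x)\le\nu$ for all $x\in K_+$ and $u\in K$.
\end{itemize}
\end{definition}

By (a), $H$ attains its minimum over $K_+$ at some point $a$. We normalize so
that $H(a)=0$. For $\tau>0$, the \emph{averaged barrier} is
\[
F_\tau(w)=\int_0^\tau H\Big(\frac{w+sa}{1+s}\Big)\,ds,\qquad w\in K .
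\]
We compare it with the continuous functions
$f_i(x)=-\int_0^\tau\log(x+sa_i)\,ds$ on $[0,\infty)$. For $x>0$,
\begin{equation}\label{eq:f}
f_i'(x)=-\frac1{a_i}\log\Big(1+\frac{\tau a_i}{x}\Big),\qquad
f_i''(x)=\frac{\tau}{x(x+\tau a_i)} .
\end{equation}

\begin{lemma}\label{lem:F}
The function $F_\tau$ is continuous on $K$ and twice differentiable at the
points of $K_+$. Moreover:
\begin{itemize}
\item[(i)] $0=F_\tau(a)\le F_\tau(u)\le
\nu\big[\log(1+\tau)+\tau\log(1+1/\tau)\big]$ for all $u\in K$;
\item[(ii)] $D_{F_\tau}(u,w)\ge\sum_ic_iD_{f_i}(u_i,w_i)$ for all $u\in K$,
$w\in K_+$ and $c\in\cC$;
\item[(iii)] for every $g\in\R^d$, the function $g^Tw+F_\tau(w)$ has a unique
minimizer over $K$, and this minimizer lies in $K_+$.
\end{itemize}
\end{lemma}

\begin{proof}
For $u\in K$ and $z\in[0,1)$, put $x_z=a+z(u-a)\in K_+$ and
$\varphi(z)=H(x_z)$. By (c),
\begin{equation}\label{eq:phi}
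\varphi'(z)=\frac{\nabla H(x_z)^T(u-x_z)}{1-z}\le\frac{\nu}{1-z}.
\end{equation}
Integrating up to $z=1/(1+s)$ gives
$0\le H\big(\frac{u+sa}{1+s}\big)\le\nu\log(1+1/s)$. Integrating in $s$ proves
(i), and dominated convergence gives continuity.

If $w\in K_+$, the segment $[w,a]$ is a compact subset of $K_+$, so we may
differentiate under the integral. By (b), for any $c\in\cC$,
\[
h^T\nabla^2F_\tau(w)h\ge\int_0^\tau\sum_i\frac{c_ih_i^2}{(w_i+sa_i)^2}\,ds
=\sum_ic_if_i''(w_i)h_i^2 .
\]
Thus $F_\tau(w)-\sum_ic_if_i(w_i)$ is convex on $K_+$, and on $K$ by
continuity. This proves (ii).

The choice $c=(1/d,\dots,1/d)$ shows that $F_\tau$ is strictly convex, so the
minimizer in (iii) is unique. Let $u\in K$ have $u_i=0$. The function
$G(w)=g^Tw+F_\tau(w)-f_i(w_i)$ is convex, so moving from $u$ to $u+z(a-u)$
changes the objective by at most $z(G(a)-G(u))+f_i(za_i)-f_i(0)$. This is
negative for small $z>0$, because $f_i'(x)\to-\infty$ as $x\to0$. Hence $u$ is
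not the minimizer.
\end{proof}

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.93\textwidth}\small
Parameters: a $\nu$-barrier $H$ with minimizer $a$; numbers $\eta>0$ and
$\gamma\ge0$.

\medskip
Start from $w_1=a$. In round $t=1,\dots,n$:
\begin{itemize}
\item[(a)] Draw $V_t\in\cS$ from any distribution with mean $w_t$.
\item[(b)] Form the estimates
$\displaystyle\tl_{i,t}=\frac{\ell_{i,t}V_{i,t}}{w_{i,t}+\gamma a_i}$.
\item[(c)] Set
$\displaystyle w_{t+1}=\argmin_{w\in K}\big\{\eta\,\tl_t^Tw+D_{F_1}(w,w_t)\big\}$.
\end{itemize}
\end{minipage}}
\caption{The linear forecaster with an averaged barrier (\linbar).}
\label{fig:alg}
\end{figure}

The forecaster \linbar\ of Figure~\ref{fig:alg} is mirror descent with
potential $F_1$. It follows the scheme \textsc{cleb} of \citet{ABL11}, with the
gradient and projection steps merged. By Lemma~\ref{lem:F}(iii) it is well
defined and $w_t\in K_+$.

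We will use the standard mirror descent inequality twice. Let $F=F_\tau$,
$x_1=a$ and $x_{t+1}=\argmin_{x\in K}\{g_t^Tx+D_F(x,x_t)\}$ for arbitrary
vectors $g_t$. For $u\in K$, the optimality condition at $x_{t+1}$ reads
\[
g_t^T(x_{t+1}-u)\le D_F(u,x_t)-D_F(u,x_{t+1})-D_F(x_{t+1},x_t).
\]
Also $D_F(u,a)\le F(u)$, since $a$ minimizes $F$ over $K$ and $F(a)=0$. Summing,
\begin{equation}\label{eq:md}
\sum_{t=1}^n\big[g_t^T(x_{t+1}-u)+D_F(x_{t+1},x_t)\big]\le F(u).
\end{equation}

\begin{theorem}\label{th:path}
With budget $M$, on every run of \linbar\ and for every $u\in K$,
\[
\sum_{t=1}^n\tl_t^T(w_t-u)\le\frac{2\nu\log2}{\eta}
+\frac\eta2\sum_{t=1}^n\tl_t^T(w_t+a).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:md} and Lemma~\ref{lem:F}(i) with $\tau=1$,
\[
\eta\sum_{t=1}^n\tl_t^T(w_t-u)\le2\nu\log2+
\sum_{t=1}^n\big[\eta\,\tl_t^T(w_t-w_{t+1})-D_{F_1}(w_{t+1},w_t)\big].
\]
Fix $t$, drop it from the notation, and put $q_i=w_i+\gamma a_i$. Apply
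Lemma~\ref{lem:F}(ii) with the observed losses as weights, that is, with
$c_i=\ell_iV_i$. The $t$-th bracket is then at most
\[
\sum_i\ell_iV_i\,\sup_{y\ge0}\Big[\frac{\eta(w_i-y)}{q_i}-D_{f_i}(y,w_i)\Big].
\]
The expression under the supremum is nonpositive for $y\ge w_i$. For $y<w_i$,
since $f_i''$ is decreasing, \eqref{eq:f} gives
$D_{f_i}(y,w_i)\ge\frac{(w_i-y)^2}{2w_i(w_i+a_i)}$. So the supremum is at most
\[
\frac{\eta^2w_i(w_i+a_i)}{2q_i^2}\le\frac{\eta^2(w_i+a_i)}{2q_i},
\]
and the bracket is at most $\frac{\eta^2}2\tl^T(w+a)$.
\end{proof}

\section{Two instances of \linbar}\label{sec:inst}

\subsection{The logarithmic barrier ($\nu=d$)}

The function $H(x)=-\sum_i\log x_i$ is a $d$-barrier. Indeed, (a) is clear,
(b) holds because $c_i\le1$, and $\nabla H(x)^T(u-x)=\sum_i(1-u_i/x_i)\le d$.
Here $a$ maximizes $\prod_ix_i$ over $K$ and, up to an additive constant,
\[
F_1(w)=\sum_{i=1}^d\psi(w_i/a_i),\qquad\psi(x)=x\log x-(1+x)\log(1+x).
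\]
This explicit potential already suffices to complete Table~\ref{tab:six}.
Unlike the potentials of the \textsc{lininf} family of \citet{ABL11}, it gives
each coordinate its own scale $a_i$. The closest earlier use of such scales
that we know is on game trees. There \citet{Bai22} and \citet{Fie23} weight an
entropy, and the implicit exploration, by quantities computed from the sizes of
subtrees.

\subsection{Self-concordant barriers ($\nu=Mr$)}

Let $P=\Aff(\cS)\cap[0,2]^d$. This polytope has dimension $r$. Its relative
interior contains $K_+$, and its relative boundary contains $K\setminus K_+$.
By Theorem 2 of \citet{LY21}, the universal barrier of \citet{NN94} on an
$r$-dimensional convex body is an $r$-self-concordant barrier. Let $B$ be this
function for $P$. It is three times continuously differentiable on the relative
interior and tends to infinity at the relative boundary. We use two further
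properties of $r$-self-concordant barriers
\citep[Theorems 4.1.5 and 4.2.4]{Nes04}. For $x$ in the relative interior,
\[
h^T\nabla^2B(x)h<1\ \Longrightarrow\ x+h\in P,
\qquad\text{and}\qquad
\nabla B(x)^T(u-x)\le r\quad\text{for all }u\in P .
\]
If $h_i\neq0$ and $z>1$, the point $x-z(x_i/h_i)h$ has a negative coordinate
and so lies outside $P$. Letting $z\to1$, the first property yields
\[
h^T\nabla^2B(x)h\ge\max_i h_i^2/x_i^2 .
\]
Since $\sum_ic_i\le M$ on $\cC$, the function $H=MB$ is an $Mr$-barrier.

Self-concordant barriers were brought to bandit problems by \citet{AHR08}, who
use the barrier itself as the potential, with a different estimate. We make no
claim about the computational cost of this instance.

\section{Semi-Bandit Game}\label{sec:semi}

From now on $\nu=\min(d,Mr)$, and \linbar\ uses the corresponding barrier of
Section~\ref{sec:inst}. Note that $\nu\ge M$, and that $\nu=r$ under the $L_2$
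assumption.

\begin{theorem}[\linbar, budget $M$]\label{th:main}
With $\gamma=0$ and $\eta=\sqrt{2\nu\log2/(Mn)}$, \linbar\ satisfies
\[
\oR_n\le\sqrt{8\log(2)\,M\nu n}\le2.36\sqrt{M\nu n}.
\]
In particular, under the $L_2$ assumption,
$\oR_n\le2.36\sqrt{rn}\le2.36\sqrt{dn}$.
\end{theorem}

\begin{proof}
Since $\gamma=0$ and $w_t\in K_+$, we have $\E_t\tl_t=\ell_t$. Also
$\E_t\,\ell_t^TV_t=\ell_t^Tw_t$, and $\ell_t^T(w_t+a)\le2M$ because
$w_t,a\in K$. Taking expectations in Theorem~\ref{th:path} for each fixed
$u\in\cS$ gives $\oR_n\le2\nu\log(2)/\eta+\eta Mn$.
\end{proof}

Together with the trivial bound $Mn$, this proves the upper bound in
\eqref{eq:rate}. A positive $\gamma$ is a form of the implicit exploration of
\citet{KNVM14} and \citet{Neu15}, and it lets us compete with the best action
in hindsight.

\begin{theorem}[\linbar, high probability]\label{th:hp}
Let $\delta\in(0,1)$, $\Lambda=\log(17\nu/\delta)$ and
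$\eta=\gamma=2\sqrt{\nu\Lambda/(Mn)}$. Against any adversary with budget $M$,
with probability at least $1-\delta$,
\[
\sum_{t=1}^n\ell_t^TV_t-\min_{v\in\cS}\sum_{t=1}^n\ell_t^Tv
\le12\sqrt{M\nu n\Lambda}.
\]
Under the $L_2$ assumption the bound is $12\sqrt{rn\log(17r/\delta)}$.
\end{theorem}

The proof is in Appendix~\ref{app:hp}. \citet{BCC26} show that in the
$k$-armed bandit game, for small $\delta$ and large $n$, an adaptive adversary
can force a regret of order $\sqrt{kn\log(k/\delta)}$ with probability at least
$\delta$. That game is an $L_2$ semi-bandit game with $r=k-1$. So for $M=1$ the
order in Theorem~\ref{th:hp} cannot be improved in general.

\section{Lower Bounds}

We first complete the proof of \eqref{eq:rate}. The argument is a routine
variation on the parallel two-expert games used by \citet{ABL11}.

\begin{theorem}\label{th:lb}
Let $d\ge2$, $1\le r,M\le d$ and $n\ge1$. In the full information game, and
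hence in the semi-bandit game,
$R_n(d,r,M)\ge\frac1{16}\min\big(Mn,\sqrt{M\nu n}\big)$.
\end{theorem}

\begin{proof}
Define the positive integers
\[
k=\min(r,\lfloor d/2\rfloor),\qquad j=\min(M,\lfloor d/(2k)\rfloor),\qquad
s=\min(k,\lfloor M/j\rfloor).
\]
Using $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we get $kj\ge\nu/4$ and
$sj\ge\min(kj,M/2)\ge M/4$.

Form $k$ pairs of blocks of $j$ coordinates, all blocks being disjoint. An
action selects one block from each pair. Leftover coordinates belong to all
actions and have loss zero. This set has dimension $k\le r$. In each round the
next $s$ pairs in cyclic order are active. In each active pair, a fair coin
designates a block whose coordinates all get loss $1$. All other losses are
zero, so the budget is respected because $sj\le M$.

Any forecaster pays $j/2$ on average for each active pair. On a pair that is
active $T$ times the best action pays $j(T-|W_T|)/2$, where $W_T$ is a sum of
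$T$ independent random signs. Khintchine's inequality gives
$\E|W_T|\ge\sqrt{T/2}$ \citep{Sza76}.

If $ns\ge k$, each pair is active at least $ns/(2k)$ times. The regret,
averaged over the coins, is then at least
\[
kj\sqrt{\frac{ns}{16k}}=\frac14\sqrt{(kj)(sj)n}\ge\frac1{16}\sqrt{M\nu n}.
\]
If $ns<k$, then $ns$ pairs are active exactly once, and the average regret is
$nsj/2\ge Mn/8$. In both cases some fixed loss sequence gives at least the
average regret.
\end{proof}

The next result concerns a given action set rather than the worst one. Its
adversary reacts to the past actions of the forecaster, as the protocol allows.
We do not know whether an oblivious adversary would suffice.

\begin{theorem}[Path planning, $L_2$]\label{th:dag}
Let $\cS$ be the set of source-to-sink paths of an acyclic directed multigraph
with $N$ vertices and $d$ edges, each lying on such a path. Suppose that
$r=d-N+1\ge1$. In the semi-bandit game under the $L_2$ assumption, for every
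$n\ge1$,
\[
\tfrac1{57}\min\big(n,\sqrt{rn}\big)\le\inf\sup\oR_n
\le\min\big(n,\;2.36\sqrt{rn}\big).
\]
\end{theorem}

\begin{proof}
The set $K$ consists of the nonnegative unit flows from source to sink. It
contains a positive flow, so it has dimension $r$, and
$K=\Aff(\cS)\cap[0,\infty)^d$. The upper bound follows from
Theorem~\ref{th:main}. For the lower bound, fix a forecaster.

\medskip\noindent\emph{First step: reduction to $d\le2r$.}
If a vertex has exactly one outgoing edge, give that edge loss zero and
contract it. The graph stays acyclic, its paths correspond bijectively to the
original ones, and $r$ is unchanged. We may therefore assume that each vertex
other than the sink has at least two outgoing edges. Then $d\ge2(N-1)$, which
means $d\le2r$.

\medskip\noindent\emph{Second step: a random cut.}
Let $a$ maximize $\sum_i\log x_i$ over $K$, and put $b_i=1/(da_i)$. The point
$a$ is positive, hence in the relative interior of $K$. By optimality,
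\begin{equation}\label{eq:b}
b^Tu=b^Ta=1\qquad\text{for all }u\in K .
\end{equation}
View $b$ as edge lengths. All paths from the source to a given vertex $x$ have
the same length $p(x)$, as one sees by extending them to the sink in a common
way. So an edge $i=(x,y)$ has $b_i=p(y)-p(x)$. Draw $U$ uniformly in $[0,1)$
and let $Y_i=\mathbf 1_{p(x)\le U<p(y)}$. Then $\E Y=b$, and $Y^Tv=1$ for
every $v\in\cS$.

\medskip\noindent\emph{Third step: the adversaries.}
Let $Q$ be the set of $\theta\in[-1,1]^d$ such that $(a_i\theta_i)_{i\le d}$ is
parallel to $\Aff(\cS)$. For $\theta\in Q$, the point
$u(\theta)=(a_i(1+\theta_i))_{i\le d}$ lies in $K$. Draw $\theta$ uniformly in
$Q$, and let $\eps=\frac14\min(1,\sqrt{r/n})$.

The losses are defined recursively. Let $O_{t}=(V_s,Y_s,\ell_s^TV_s)_{s\le t}$
and $m_t=\E[\theta\mid O_{t-1}]$. In round $t$, draw a fresh copy $Y_t$ of $Y$
and set $\ell_{i,t}=Y_{i,t}\xi_{i,t}$, where the $\xi_{i,t}$ are freshly drawn
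Bernoulli variables with parameters
\[
\tfrac12-\eps(\theta_i-m_{i,t})\in[0,1].
\]
Since $m_t$ is a fixed function of the past and $\ell_t^Tv\le Y_t^Tv=1$, each
value of $\theta$ defines an $L_2$ adversary.

The path $V_t$ contains exactly one edge $I_t$ with $Y_{I_t,t}=1$, so $O_t$
determines the semi-bandit feedback. It follows that $V_t$, $Y_t$ and $\theta$
are independent given $O_{t-1}$. In particular $\E\,\ell_t^TV_t=1/2$. On the
other hand, by \eqref{eq:b} and $a_ib_i=1/d$,
\[
\E\,\ell_t^Tu(\theta)
=\frac12-\frac\eps d\,\E\sum_i(1+\theta_i)(\theta_i-m_{i,t})
=\frac12-\frac\eps d\,\E\|\theta-m_t\|_2^2 .
\]
For fixed $\theta$, the best action has expected loss no larger than that of
the fixed mixture $u(\theta)$. Averaging over $\theta$, we obtain
\begin{equation}\label{eq:var}
\sup\oR_n\ge\frac\eps d\sum_{t=1}^n\E\|\theta-m_t\|_2^2 .
\end{equation}

\medskip\noindent\emph{Fourth step: an entropy bound.}
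Given $(O_{t-1},V_t,Y_t)$, the bit $\ell_t^TV_t$ is a fair coin. Given $\theta$
as well, it has mean $\frac12-\eps(\theta_{I_t}-m_{I_t,t})$. The
Kullback--Leibler divergence of a Bernoulli law with mean $q$ from a fair coin
is at most $4(q-\frac12)^2$, and the conditional variance of $\theta_{I_t}$ is
at most $1$. By the chain rule, the mutual information between $\theta$ and
$O_{t-1}$ is at most $4\eps^2n\le r/4$.

The theorem of \citet{Vaa79} states that the section of $[-1,1]^d$ by an
$r$-dimensional linear subspace has volume at least $2^r$. Since $Q$ is such a
section, the differential entropy of $\theta$ in that subspace satisfies
$h(\theta)\ge r\log2$. Gaussian laws maximize entropy for a given second moment
(this is Shannon's lower bound on distortion), so
\[
r\log2-\frac r4\le h(\theta\mid O_{t-1})\le h(\theta-m_t)
\le\frac r2\log\Big(\frac{2\pi e}{r}\,\E\|\theta-m_t\|_2^2\Big).
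\]
Hence $\E\|\theta-m_t\|_2^2\ge2r/(\pi e^{3/2})\ge d/(\pi e^{3/2})$. By
\eqref{eq:var}, $\sup\oR_n\ge\eps n/(\pi e^{3/2})$, and it remains to note that
$4\pi e^{3/2}<57$.
\end{proof}

\appendix

\section{Proof of Theorem~\ref{th:hp}}\label{app:hp}

Let $A=\sqrt{M\nu n\Lambda}$, so that $\gamma Mn=2A$ and
$\nu\Lambda/\gamma=A/2$. The regret never exceeds $Mn$, so we may assume
$12A<Mn$, which means $\gamma<1/6$. Define
\[
Z=\max_{u\in K}\sum_{t=1}^n(\tl_t-\ell_t)^Tu .
\]
We have $\ell_t^TV_t=\tl_t^T(w_t+\gamma a)$, and in particular
$\tl_t^Tw_t\le M$. Also $\sum_t\tl_t^Ta\le Mn+Z$. By Theorem~\ref{th:path} with
$\eta=\gamma$, simultaneously for all $v\in\cS$,
\begin{align*}
\sum_{t=1}^n\ell_t^T(V_t-v)
&=\sum_{t=1}^n\tl_t^T(w_t-v)+\gamma\sum_{t=1}^n\tl_t^Ta
+\sum_{t=1}^n(\tl_t-\ell_t)^Tv\\
&\le\frac{2\nu\log2}{\gamma}+2\gamma Mn+\Big(1+\frac{3\gamma}2\Big)Z .
\end{align*}
The first term is $A\log(2)/\Lambda\le A/4$ and the second is $4A$. By
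Lemma~\ref{lem:Z} below, $Z\le5.5A$ with probability at least $1-\delta$. On
that event the total is at most $(0.25+4+1.25\times5.5)A\le12A$.\qed

\section{Technical lemmas}

The first lemma says that no point of $K$ is much larger than $a$.

\begin{lemma}\label{lem:ratio}
For all $u\in K$ and $c\in\cC$, we have $\sum_ic_iu_i/a_i\le5\nu$. In
particular $u_i\le5\nu a_i$ for every $i$.
\end{lemma}

\begin{proof}
Let $\varphi$ be as in \eqref{eq:phi}, and let $\rho_i=u_i/a_i-1\ge-1$. We have
$\varphi'(0)\ge0$ and $\varphi'(1/2)\le2\nu$. By Definition~\ref{def}(b),
\[
2\nu\ge\int_0^{1/2}\sum_i\frac{c_i\rho_i^2}{(1+z\rho_i)^2}\,dz
=\sum_i\frac{c_i\rho_i^2}{2+\rho_i}\ge\sum_ic_i(\rho_i-2).
\]
Hence $\sum_ic_iu_i/a_i\le2\nu+3M\le5\nu$.
\end{proof}

The second lemma controls the estimates uniformly over $K$. A union bound over
coordinates would reintroduce $\log d$. We use instead an auxiliary mirror
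descent that exists only in the analysis, a device of \citet{NJLS09}. Its
potential is $F_{5\nu}$, which is curved like an entropy. The exponential
moment computation adapts that of \citet{Neu15}.

\begin{lemma}\label{lem:Z}
For any $\gamma>0$, with probability at least $1-\delta$,
$Z\le10\nu\Lambda/\gamma+\gamma Mn/4$.
\end{lemma}

\begin{proof}
Let $\tau=5\nu$ and $\lambda=\gamma/8$. Define $u_1=a$ and
\[
u_{t+1}=\argmin_{u\in K}\big\{\lambda(\ell_t-\tl_t)^Tu+D_{F_\tau}(u,u_t)\big\}.
\]
The point $u_t$ is determined by the first $t-1$ rounds. Lemma~\ref{lem:F}(i)
gives $F_\tau\le\nu(1+\log(6\nu))\le\nu\log(17\nu)$, so by \eqref{eq:md},
\begin{equation}\label{eq:ghost}
\lambda Z\le\nu\log(17\nu)+\sum_{t=1}^n\Delta_t,\qquad
\Delta_t=\lambda(\tl_t-\ell_t)^Tu_{t+1}-D_{F_\tau}(u_{t+1},u_t).
\end{equation}

Fix $t$, drop it from the notation, and write $u'=u_{t+1}$. By
Lemma~\ref{lem:ratio}, $u_i$ and $u'_i$ lie in $[0,\tau a_i]$. On
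$(0,\tau a_i]$, \eqref{eq:f} gives $f_i''(x)\ge1/(2a_ix)$. Therefore
$D_{f_i}(u_i',u_i)\ge\kl(u_i',u_i)/(2a_i)$, where $\kl(y,x)=y\log(y/x)-y+x$.
Lemma~\ref{lem:F}(ii) with $c_i=\ell_i(V_i+a_i)/2$ yields
\[
D_{F_\tau}(u',u)\ge\sum_i\Big(\frac{\ell_iV_i}{4a_i}+\frac{\ell_i}4\Big)
\kl(u_i',u_i).
\]
Put
\[
\alpha_i=\frac{4\lambda a_i}{w_i+8\lambda a_i},\qquad
\beta_i=\frac{\alpha_i}{1-\alpha_i}=\frac{4\lambda a_i}{w_i+4\lambda a_i},
\qquad\text{so that}\quad
\frac{\beta_i}{1-\beta_i}=\frac{4\lambda a_i}{w_i}.
\]
Then $\lambda\tl_i=\alpha_i\ell_iV_i/(4a_i)$. Since
$\sup_{y\ge0}\{\alpha y-\kl(y,x)\}=x(e^\alpha-1)$ for every real $\alpha$,
\[
\Delta_t\le\sum_i\frac{\ell_iV_iu_i}{4a_i}(e^{\alpha_i}-1)
+\frac{\ell^Tu}4(e^{-4\lambda}-1).
\]
Now $e^x-1\le x/(1-x)$ on $[0,1)$, and $e^{-x}-1\le-x+x^2/2$ for $x\ge0$. Hence
\begin{equation}\label{eq:delta}
\Delta_t\le X_t-\lambda\ell^Tu+2\lambda^2M,\qquad
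X_t=\sum_i\frac{\ell_iV_iu_i}{4a_i}\,\beta_i .
\end{equation}

The weights $\pi_i=\ell_iV_iu_i/(\tau a_i)$ sum to at most $1$ by
Lemma~\ref{lem:ratio}, and $4X_t/\tau=\sum_i\pi_i\beta_i$. By convexity,
\[
e^{4X_t/\tau}\le1+\sum_i\pi_i(e^{\beta_i}-1)
\le1+\frac{4\lambda}\tau\sum_i\ell_iu_i\frac{V_i}{w_i}.
\]
Thus $\E_t\,e^{4X_t/\tau}\le1+4\lambda\ell^Tu/\tau\le e^{4\lambda\ell^Tu/\tau}$.
It follows that $\exp\big(\frac4\tau\sum_t(X_t-\lambda\ell_t^Tu_t)\big)$ has
expectation at most $1$. By Markov's inequality, with probability at least
$1-\delta$,
\[
\sum_{t=1}^n(X_t-\lambda\ell_t^Tu_t)\le\frac{5\nu}4\log\frac1\delta .
\]
With \eqref{eq:ghost} and \eqref{eq:delta}, this gives
$\lambda Z\le\frac54\nu\Lambda+2\lambda^2Mn$. Dividing by $\lambda=\gamma/8$
finishes the proof.
\end{proof}

\end{document}
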